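# A Short Proof of a Corrected Convergence Theorem for the Over-Relaxed $A$-Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the linear convergence theorem of Pan, Li and Xu for inclusions $0\in F(Ax)+M(x)$ with $(A,\eta)$-accretive $M$ in $q$-uniformly smooth Banach spaces. (1) The theorem is false as printed, even on the real line. (2) We give a short proof of a corrected version, which has amended constants and assumes that the residuals eventually lie where the local Lipschitz condition on $(FA+M)^{-1}$ applies. (3) Under five conditions tacit in the original proof, we recover the printed rate with one exponent corrected; this correction is void if $q=2$ or the relaxation factors tend to $1$. Examples show that none of the five conditions, nor the correction, can be omitted.

## 1. Introduction

Linear convergence of proximal point methods, when the inverse operator is Lipschitz continuous at $0$, goes back to Rockafellar [1]. Relaxed versions were studied by Eckstein and Bertsekas [2] and Pennanen [3], and Tao and Yuan [4] found the optimal over-relaxed rate for monotone operators in Hilbert space. Verma [5] treated $A$-maximal monotone operators. Pan, Li and Xu [6, Theorem 3.7] then stated a Banach space theorem with a forward term $F$, using the resolvent of Lan, Cho and Verma [7]. Related Hilbert space results under other hypotheses appear in [8–10]. Huang [11] objected to the rate in a related theorem of Verma; we cite that note from memory.

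The aim here is a simpler proof of the theorem of [6]. Its printed statement cannot be proved, because its hypotheses allow $x_n=(-1)^n$ (Example 3.7). We therefore prove a corrected statement, Theorem 3.4, for the same spaces, operators and algorithm. It has amended constants and one additional hypothesis, on the residuals. When the Lipschitz condition holds on a ball of positive radius, that hypothesis is necessary for convergence. Corollary 3.6 returns to the constants of [6], with one exponent corrected, under five conditions that the proof there uses without listing them.

The outline of the argument is Rockafellar's, as in [4–6]: combine an error bound with a firm nonexpansiveness estimate, then absorb the relative errors. Two observations shorten it.

- One inequality (Lemma 3.2), used twice, replaces the separate computations for the resolvent step and the relaxation step.
- By the classical resolvent identity, a varying step size is just one more relative error, so only one operator needs to be analysed.

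Theorem 3.4 needs no fixed point theorem, boundedness of the iterates, summability of the errors, monotonicity of the step sizes or strong accretivity of $F$. The only result we quote is Xu's inequality [12], which defines the constant $c_q$ in the rate.

## 2. Preliminaries

Let $X\neq\{0\}$ be a real $q$-uniformly smooth Banach space, $q>1$. Its duality mapping $J_q:X\to X^*$ is determined by $\langle x,J_qx\rangle=\|x\|^q$ and $\|J_qx\|=\|x\|^{q-1}$. In particular, $J_q(\lambda x)=\lambda^{q-1}J_qx$ for $\lambda>0$.

Given $A,F:X\to X$, $\eta:X\times X\to X$ and $M:X\to2^X$, we seek $x\in X$ with
$$0\in F(Ax)+M(x).\tag{2.1}$$

**Definition 2.1.** Let $\tau,r,m>0$.

(i) $\eta$ is *$\tau$-Lipschitz* if $\|\eta(x,x')\|\le\tau\|x-x'\|$ for all $x,x'$.

(ii) $A$ is *$r$-strongly $\eta$-accretive* if $\langle Ax-Ax',J_q\eta(x,x')\rangle\ge r\|x-x'\|^q$ for all $x,x'$. It is *$r$-strongly accretive* if this holds with $x-x'$ in place of $\eta(x,x')$.

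(iii) $M$ is *$(A,\eta)$-accretive*, with constant $m$, if $A+\rho M$ is onto for every $\rho>0$ and $\langle f-f',J_q\eta(x,x')\rangle\ge-m\|x-x'\|^q$ whenever $f\in Mx$ and $f'\in Mx'$.

The next lemma is from [7]; we include its proof.

**Lemma 2.2.** *Let $\eta,A,M$ be as in Definition 2.1 and let $0<\rho<r/m$. Then $R_\rho=(A+\rho M)^{-1}:X\to X$ is single-valued and $\ell$-Lipschitz, where $\ell=\tau^{q-1}/(r-m\rho)$. Moreover,*
$$r\|x-x'\|\le\tau^{q-1}\|Ax-Ax'\|.\tag{2.2}$$

*Proof.* If $z\in(A+\rho M)x$ and $z'\in(A+\rho M)x'$, then
$$(r-m\rho)\|x-x'\|^q\le\langle z-z',J_q\eta(x,x')\rangle\le\tau^{q-1}\|z-z'\|\,\|x-x'\|^{q-1}.$$
The same estimate for $A$ alone gives (2.2). $\square$

For $0<s<r/m$, put $T_s=R_s(I-sF)A$. By definition,
$$p=T_sx\iff s^{-1}(Ax-Ap)-FAx\in Mp.\tag{2.3}$$
In particular, $T_s$ fixes every solution of (2.1).

**Lemma 2.3** (Xu [12]). *There is $c_q>0$ such that*
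$$\|x+y\|^q\le\|x\|^q+q\langle y,J_qx\rangle+c_q\|y\|^q\qquad(x,y\in X).\tag{2.4}$$

## 3. The Over-Relaxed $A$-Proximal Point Algorithm

This section contains the corrected theorem, its comparison with the printed one, and the counterexamples.

**Definition 3.1.** Let $u\ge0$ and $0\le t\le\infty$. The inverse of $S:X\to2^X$ is *$(u,t)$-Lipschitz at $0$* if there is $x^*\in S^{-1}(0)$ such that $\|x-x^*\|\le u\|z\|$ whenever $z\in Sx$ and $\|z\|\le t$. Taking $z=0$ shows that $x^*$ is the only zero of $S$.

**Lemma 3.2.** *If $\langle v,J_qw\rangle\ge\gamma\|w\|^q$, then for all $\lambda>0$ and $\mu\ge0$,*
$$\|\lambda w-\mu v\|^q\le c_q\mu^q\|v\|^q+(\lambda^q-q\gamma\mu\lambda^{q-1})\|w\|^q.\tag{3.1}$$

*Proof.* Take $x=\lambda w$ and $y=-\mu v$ in (2.4). $\square$

**Algorithm 3.3.** Let $a_n\ge1$, $0\le b_n\to0$ and $\rho_n\to\rho$, where $\rho_n,\rho\in(0,r/m)$. Starting from $x_0\in X$, the points $x_n,y_n$ are required to satisfy
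$$Ax_{n+1}=(1-a_n)Ax_n+a_ny_n,\qquad\|y_n-AT_{\rho_n}x_n\|\le b_n\|y_n-Ax_n\|.\tag{3.2}$$

For a solution $x^*$ of (2.1), write
$$T=T_\rho,\qquad v_n=Ax_n-Ax^*,\qquad w_n=ATx_n-Ax^*.$$
Following [6, (3.35)–(3.37)], we say that $x_n\to x^*$ *linearly with rate $\vartheta<1$* if, for each $\vartheta'\in(\vartheta,1)$, we have $\|v_{n+1}\|\le\vartheta'\|v_n\|$ for all large $n$. By (2.2), this implies $\|x_n-x^*\|=O((\vartheta')^n)$.

**Theorem 3.4.** *Let $\{x_n\}$ be generated by Algorithm 3.3, and suppose that*

(i) *$\eta$ is $\tau$-Lipschitz, $A$ is nonexpansive and $r$-strongly $\eta$-accretive, and $M$ is $(A,\eta)$-accretive with constant $m$;*

(ii) *$I-\rho F$ is $L$-Lipschitz, with $L>0$;*

(iii) *$(FA+M)^{-1}$ is $(u,t)$-Lipschitz at $0$, and $x^*$ is the solution of (2.1);*

(iv) *$\langle v_n,J_qw_n\rangle\ge\gamma\|w_n\|^q$ for all $n$, where $q\gamma>1$;*

(v) *$L\|Ax_n-ATx_n\|\le\rho t$ for all large $n$.*

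*With $s_+=\max\{s,0\}$, define $d,\theta_n\ge0$ by*
$$d^q=\frac{c_qu^q}{(q\gamma-1)u^q+(\rho/L)^q},\qquad
\theta_n^q=c_q(a_n-1)^q+\big(a_n^q-q\gamma(a_n-1)a_n^{q-1}\big)_+d^q.\tag{3.3}$$
*If $\vartheta=\limsup\theta_n<1$, then $x_n\to x^*$ linearly with rate $\vartheta$.*

*Proof.* Let $n$ be large and put $p=Tx_n$.

*Step 1: the resolvent step.* By (2.3),
$$z:=\rho^{-1}\big[(I-\rho F)Ax_n-(I-\rho F)Ap\big]\in(FA+M)p.$$
By (ii) and (v), $\|z\|\le(L/\rho)\|v_n-w_n\|\le t$. Hence (i) and (iii) give $\|w_n\|\le\|p-x^*\|\le u\|z\|$. Using (3.1) with $\lambda=\mu=1$, we obtain
$$(\rho/L)^q\|w_n\|^q\le u^q\|v_n-w_n\|^q\le u^q\big(c_q\|v_n\|^q-(q\gamma-1)\|w_n\|^q\big),$$
that is,
$$\|w_n\|\le d\|v_n\|.\tag{3.4}$$

*Step 2: the step size as an error.* Put $p'=T_{\rho_n}x_n$ and $g=Ax_n-Ap'$. By (2.3), $g/\rho_n-FAx_n\in Mp'$, so
$$p'=R_\rho\big((I-\rho F)Ax_n+(\rho/\rho_n-1)g\big).$$
Lemma 2.2 gives $\|Ap'-Ap\|\le\ell\,|\rho/\rho_n-1|\,\|g\|$, and (3.2) gives $\|g\|\le(1+b_n)\|y_n-Ax_n\|$. Therefore
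$$\|y_n-Ap\|\le\delta_n\|y_n-Ax_n\|,\qquad\delta_n:=b_n+\ell\,|\rho/\rho_n-1|(1+b_n)\to0.\tag{3.5}$$

*Step 3: the relaxation step.* By (3.2),
$$v_{n+1}=\big[a_nw_n-(a_n-1)v_n\big]+a_n(y_n-Ap),\qquad a_n(y_n-Ax_n)=v_{n+1}-v_n.$$
By (3.1) and (3.4), the bracket has norm at most $\theta_n\|v_n\|$. By (3.5), the remaining term has norm at most $\delta_n\|v_{n+1}-v_n\|$. Thus
$$(1-\delta_n)\|v_{n+1}\|\le(\theta_n+\delta_n)\|v_n\|.$$
Since $\delta_n\to0$, the theorem follows. $\square$

*Remark 3.5.* Condition (ii) holds for every Lipschitz $F$. Condition (v) is empty if $t=\infty$. For every $t>0$ it is necessary for $x_n\to x^*$, since $T$ is continuous and fixes $x^*$.

For maximal monotone $M$ in Hilbert space, take $A=I$, $F=0$, $L=\gamma=1$ and $a_n\equiv a\in[1,2)$. Then (3.3) gives $\vartheta^2=1-a(2-a)\rho^2/(u^2+\rho^2)$, the factor shown to be optimal in [4].

We now compare with [6, Theorem 3.7]. Call its hypotheses **(P)**. They consist of (i), (iii) and (iv) above, with $q\gamma>1$ taken from [6, Lemma 3.2], together with the following:

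- $F$ is $\xi$-Lipschitz and $\beta$-strongly $\eta$-accretive;
- $\{x_n\}$ is bounded, $\sum b_n<\infty$ and $\rho_n\uparrow\rho$;
- $\rho$, and likewise each $\rho_n$, satisfies
$$0<1-q\rho\beta+c_q\rho^q\xi^q<\big((r-m\rho)/\tau^{q-1}\big)^q.\tag{3.6}$$

With $a=\limsup a_n<\infty$, put
$$\kappa_0=a^q-q\gamma(a-1)a,\qquad\kappa_1=a^q-q\gamma(a-1)a^{q-1},$$
$$d_0^q=\frac{c_qu^q}{(q\gamma-1)r^qu^q+\rho^q},\qquad\vartheta_j^q=c_q(a-1)^q+\kappa_jd_0^q\quad(j=0,1).$$
The printed claim is that (P) and $0<\vartheta_0^q<1$ imply linear convergence with rate $\vartheta_0$. Note that $\vartheta_1=\vartheta_0$ if $q=2$ or $a=1$.

**Corollary 3.6.** *Assume (P), $\vartheta_1^q<1$, and the following:*

(a) *$F$ is $\beta$-strongly accretive;*

(b) *$r\le1$;*

(c) *$a_n\to a$;*

(d) *$\kappa_1\ge0$;*

(e) *$\|Ax_n-ATx_n\|\le\rho t$ for all large $n$.*

*Then $x_n\to x^*$ linearly with rate $\vartheta_1$. Condition* (e) *may be replaced by $t>0$ if $a=1$, or if $X$ is a Hilbert space $(q=2,\ c_2=1)$ and $\gamma\ge1$.*

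*Proof.* By (a) and (2.4), $I-\rho F$ has Lipschitz constant $k=(1-q\rho\beta+c_q\rho^q\xi^q)^{1/q}$, and $\ell k<1$ by (3.6). Since $A$ is nonexpansive, (2.2) gives $\ell\ge1$. So we may take $L=1$ in Theorem 3.4. Then (b) gives $d\le d_0$, and (c) and (d) give $\vartheta\le\vartheta_1$.

For the last assertion, note that $\|w_n\|\le\|Tx_n-Tx^*\|\le\ell k\|v_n\|$. Run Steps 2 and 3 with this bound in place of (3.4). They give $v_n\to0$ provided that
$$c_q(a-1)^q+\kappa_1(\ell k)^q<1.$$
This is clear if $a=1$. In the Hilbert case it follows from $(a-1)^2\le\vartheta_1^2<1$ and $\kappa_1\le1-(a-1)^2$. Thus $Ax_n-ATx_n=v_n-w_n\to0$, which gives (e). $\square$

Each of (a)–(e) corresponds to a step of the proof in [6]. In the numbering of that paper:

- (a) is used in (3.11);
- (b) is forced by the bound $\|Ax-Ay\|\ge r\|x-y\|$ used after (3.35);
- (c) justifies the passage to the limit in (3.37);
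- the sign condition behind (d) is asserted after (3.32);
- (e) is needed for (3.26).

The difference between $\kappa_0$ and $\kappa_1$ arises in [6, (3.30)], where $J_q$ is treated as homogeneous of degree one.

The examples below show that none of these repairs can be omitted. All of them satisfy (P) and $0<\vartheta_0<1$, with $\rho_n=\rho=1$, $b_n=0$, $x^*=0$ and $x_0\ne0$. Unless stated otherwise,
$$q=2,\quad c_2=1,\quad A=I,\quad\eta(x,y)=x-y,\quad r=\tau=1,\quad m=\tfrac1{10},\quad a_n\equiv a,$$
and $t$ is infinite, or finite and large enough for (e). We regard $\mathbb C$ as a real Hilbert space.

**Example 3.7.** Let $X=\mathbb R$, $Fx=x/2$, $M=0$ and $\xi=\beta=1/2$. Then $Tx=x/2$ and $u=2$, and (iv) holds for $1/2<\gamma\le2$.

- *Only (d) fails.* Take $\gamma=3/2$ and $a=4$. Then $d_0^2=4/9$, $\kappa_0=-20$ and $\vartheta_0=1/3$. But $x_{n+1}=-x_n$, so the sequence does not converge.
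- *Only (b) fails.* Take $\eta(x,y)=2(x-y)$, $r=\tau=2$, $\gamma=2$ and $a=1$. Then $\vartheta_0=2/7$, but $x_{n+1}=x_n/2$.
- *Only (c) fails.* Take $\gamma=2$, with $a_n=4/3$ when $n$ is a square and $a_n=1$ otherwise. Then $\kappa_0=0$ and $\vartheta_0=1/3$, but $|x_n|^{1/n}\to1/2$.

**Example 3.8** (only (a) fails). Let $X=\mathbb C$, $\eta(x,y)=i(x-y)$, $Ax=Mx=ix$, $Fx=ix/2$, $\xi=\beta=1/2$ and $a=1$. Then $Tx=(2-i)x/4$ and $(FA+M)x=(i-\frac12)x$, so we may take $\gamma=8/5$ and $u^2=4/5$. This gives $\vartheta_0^2=20/69$, whereas $|x_{n+1}|^2=\frac{20}{64}|x_n|^2$.

**Example 3.9** (only (e) fails). Let $X=\mathbb C$, $Fx=(3-4i)x/5$, $M=\partial|\cdot|$, $\xi=1$, $\beta=3/5$ and $a=3/2$. Condition (3.6) reads $0<4/5<81/100$. If $x\ne0$ and $z\in(F+M)x$, then $|z|\ge\langle z,x/|x|\rangle>1$. So we may take $(u,t)=(0,1)$, which gives $\vartheta_0=1/2$.

On the circle $|x|=3\sqrt5$ we have $|(I-F)x|=6$. The resolvent shortens this vector by $1$, so $Tx=(1+2i)x/3$. Starting on this circle, we get $x_{n+1}=ix_n$, an orbit of period four. Along it, (iv) holds with $\gamma=3/5$, and $\kappa_1=27/20>0$.

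**Example 3.10** ($\vartheta_1$ cannot be replaced by $\vartheta_0$). Let $X=\mathbb R$ and $q=2-\varepsilon$, with $\varepsilon>0$ small. Here $J_q$ is $(q-1)$-Hölder with constant $2^\varepsilon$, so integration gives (2.4) with $c_q=2^\varepsilon$. Put $a=1.98$ and $\sigma=q(a-1)a^{1-q}$, which tends to $98/99$ as $\varepsilon\to0$. Take
$$Fx=(1-\sigma)x,\quad M=0,\quad\xi=\beta=1/u=1-\sigma,\quad\gamma=1/\sigma.$$
Then $Tx=\sigma x$ and $\kappa_1\ge\kappa_0=0$. The middle term of (3.6) tends to $(98/99)^2$, so (P) and (a)–(e) hold for small $\varepsilon$ and $m$. However,
$$\frac{x_{n+1}}{x_n}=0.98\,(qa^\varepsilon-1)=0.98\big(1+(2\ln a-1)\varepsilon+O(\varepsilon^2)\big),$$
$$\vartheta_0=0.98\cdot2^{\varepsilon/q}=0.98\big(1+\tfrac12(\ln2)\varepsilon+O(\varepsilon^2)\big).$$
Since $2\ln a-1>0.36>\frac12\ln2$, the true rate exceeds $\vartheta_0$ for small $\varepsilon$.
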